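# Variance-Guided Regression Under Heavy Tails With a Minimax-Optimal Extension for Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Keywords:** heavy tails | heteroscedasticity | high dimensionality | minimax rate | oracle inequality

## ABSTRACT

For sparse regression with a linear mean and a linear scale, Liu and Lu state an excess quasi-risk bound of order $s\log p/n$ under four error moments and a restricted eigenvalue condition. We improve this guarantee in two settings. When the model is correct, a median-of-means coefficient estimator attains order $\{s\log(ep/s)+\log(1/\delta)\}/n$ with probability $1-\delta$. It uses a first-to-second moment comparison in place of an eigenvalue condition, and retains a polynomial rate with any error moment above two. When the model may be wrong, a two-stage predictor satisfies an exact oracle inequality with no assumption on the covariate distribution. For $p\ge n$, its remainder has order
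$$\kappa\rho^2\,\frac{s\log(ep/s)+\log(1/\delta)}{n},$$
where $\kappa$ bounds the conditional kurtosis and $\rho^2$ bounds the conditional second moment of the response relative to the smallest admissible variance. A matching lower bound shows that the dependence on $n,p,s,\delta,\kappa$ and $\rho$ is simultaneously optimal.

## 1 | Introduction

Covariates often affect the spread of an outcome as well as its mean. High-dimensional theory for such data has mostly followed two lines. One models the variance explicitly, with finite-sample bounds typically proved for light-tailed errors and well-conditioned designs [2–5]. The other permits heavy tails or general designs, but estimates only the mean, or the mean and a constant noise level [6–8]. Neither determines how well a sparse mean and a sparse scale can be predicted jointly from heavy-tailed data.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. The VarGuid framework of Liu and Lu [1] is built on the model
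$$Y=X^\top\beta^*+(X^\top\gamma^*)\varepsilon. \tag{1}$$
Their Theorem 1 concerns an $\ell_1$-penalized Gaussian quasi-likelihood estimator. It assumes second moments for the data, four moments for the error, a positive lower bound on the scale, and a restricted eigenvalue condition. It states that, with probability at least $1-Cp^{-c}$, the quasi-risk $R$ satisfies
$$R(\hat\beta,\hat\gamma)-R(\beta^*,\gamma^*)\lesssim \frac{s\log p}{n},\qquad s=\|\beta^*\|_0+\|\gamma^*\|_0, \tag{2}$$
where $(\beta^*,\gamma^*)$ is the best sparse pair. The dependence of the implied constant on the tails and on the scale is not given.

Our contributions are threefold. First, Section 2 gives a coefficient estimator for model (1) that replaces $\log p$ by $\log(ep/s)$, allows a general confidence level, and covers errors without a fourth moment. Second, Section 3 gives our main result, an exact oracle inequality that needs neither model (1) nor any design condition. Third, we prove that its remainder is minimax optimal, including the factor $\kappa\rho^2$. The estimators differ from that of [1], and no proof relies on (2). Section 4 concludes, and the proofs are in the appendices.

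Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We adopt the usual convention that the suprema and selections below are measurable.

## 2 | The Robust Coefficient Estimator

### 2.1 | Loss Function and Estimator

A predictor is a pair of functions $f=(m,\sigma)$ with $\sigma>0$. Its quasi-risk is
$$R(f)=\mathbb E\left[\frac{\{Y-m(X)\}^2}{2\sigma(X)^2}+\log\sigma(X)\right].$$
Let $\Theta\subset\mathbb R^{2p}\setminus\{0\}$ be the set of pairs $\theta=(\beta,\gamma)$ under consideration. It need not be convex. We write $R(\theta)$ for the risk of $(x^\top\beta,|x^\top\gamma|)$, which is the risk used in [1], and put
$$H(s)=s\log(2ep/s).$$

For two pairs $\theta,\theta'$ with predictions $(m,\sigma)$ and $(m',\sigma')$ at $X$, define
$$W(\theta,\theta')=2\operatorname{sgn}(m'-m)(Y-m)+\operatorname{sgn}(\sigma'-\sigma)\frac{(Y-m)(Y-m')-\sigma^2}{\sigma+\sigma'+|m-m'|}. \tag{3}$$
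Large values are evidence against $\theta$ in the direction of $\theta'$.

**ALGORITHM 1 | Joint estimation of the mean and scale coefficients.**

1. Input $\delta\in(0,1)$ and the constants $q,\kappa,V$ of Assumption 1 below. Set $\lambda=C_1\sqrt{\kappa V}$, where $C_1$ is a sufficiently large absolute constant.
2. For $1\le j\le 2p$, set $k_j=\lceil 32\{H(j)+\log(2/\delta)\}\rceil$. If $k_j\le n$, form $k_j$ disjoint blocks of $\lfloor n/k_j\rfloor$ observations.
3. Accept $\theta\in\Theta$ if the following holds for every such $j$ and every $\theta'\in\Theta$ with $\|\theta'\|_0\le j$: at most $k_j/4$ block means of $W(\theta,\theta')$ exceed $\lambda(k_j/n)^{1-2/q}$.
4. Output a sparsest accepted pair $\hat\theta$, or any element of $\Theta$ if none is accepted.

### 2.2 | Theoretical Guarantees

**Assumption 1 (Regularity).** Model (1) holds for some $\theta^*\in\Theta$ with $\|\theta^*\|_0=s$, and:

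- i. $\mathbb E\|X\|_2^2<\infty$ and $\mathbb E(X^\top\gamma^*)^2\le V$.
- ii. $\mathbb E(\varepsilon\mid X)=0$, $\mathbb E(\varepsilon^2\mid X)=1$ and $\mathbb E(|\varepsilon|^q\mid X)\le\kappa^{q/4}$ for some $q\in(2,4]$.
- iii. For every $\theta\in\Theta$, $|X^\top\gamma|\ge\sigma_{\min}>0$ almost surely.
- iv. For some $L\ge1$ and every $\theta\in\Theta$ with $\|\theta\|_0\le s$, the variable
$$\Delta_\theta=|X^\top(\beta-\beta^*)|+\big||X^\top\gamma|-|X^\top\gamma^*|\big|$$
satisfies $(\mathbb E\Delta_\theta^2)^{1/2}\le L\,\mathbb E\Delta_\theta$.

For $q=4$, conditions (i)–(iii) correspond to those of [1], except that the error law may depend on $X$. Condition (iv) is of small-ball type and replaces the restricted eigenvalue condition. Neither of these two conditions implies the other.

If the scale indices are positive, (iv) follows from $\|X^\top v\|_{L_2}\le L\|X^\top v\|_{L_1}$ for $2s$-sparse $v$. It then holds with an absolute $L$ for an intercept together with any log-concave covariates, however collinear.

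**Theorem 1 (Oracle inequality under the linear model).** *Suppose that Assumption 1 holds and $n\ge CL^4\{H(s)+\log(2/\delta)\}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|\hat\theta\|_0\le s$ and*
$$R(\hat\theta)-R(\theta^*)\le C\,\frac{L^2\kappa V}{\sigma_{\min}^2}\left\{\frac{s\log(2ep/s)+\log(2/\delta)}{n}\right\}^{2-4/q}.$$

The proof, in Appendix B, uses two properties of (3). The variable $W(\theta^*,\theta)$ is centered and has an envelope free of $\theta$. Moreover, $W(\theta,\theta^*)+W(\theta^*,\theta)\ge\Delta_\theta$ at every observation.

**Remark 1.** For $q=4$ and $\delta=e^{-H(s)}$, the rate is $s\log(ep/s)/n$ and the failure probability is $(s/2ep)^s$. Both improve on (2). This rate is already the minimax order in homoscedastic Gaussian regression [9]. The algorithm does not use $s$ or $L$, and the mean and scale may be unbounded.

#### 2.2.1 | Novelty of the Result

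Gu and Zou [5] estimate sparse linear mean and scale coefficients by a convex program, with guarantees for sub-Gaussian errors under eigenvalue-type conditions. Dalalyan et al. [4] use a low-dimensional linear model for the inverse scale, and Kolar and Sharpnack [3] use a log-linear variance. Finocchio et al. [6] obtain the rate $s\log(p/s)/n$ under weak moments, but estimate a single noise level.

Uniform median-of-means arguments are due to [10, 11], and were developed for VC classes in [12]. The first term of (3) is a sign comparison of the kind used by Baraud and Maillard [7]. The new ingredient is the second term. It permits a sparse scale to be estimated together with the mean, without a pilot estimate or covariate moments above order two.

## 3 | Prediction Without Model or Design Assumptions

Liu and Lu emphasize that apparent heteroscedasticity may reflect a misspecified mean. We now allow both the mean and the variance to be misspecified, and we drop all conditions on $X$. Excess quasi-risk is invariant under a change of units, so we take $\sigma_{\min}=1$.

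**Assumption 2 (Conditional moments).** Write $\mu(X)=\mathbb E(Y\mid X)$ and $\tau(X)^2=\operatorname{Var}(Y\mid X)$. For some $\rho,\kappa\ge1$, almost surely,
$$\mathbb E(Y^2\mid X)\le\rho^2,\qquad \mathbb E[\{Y-\mu(X)\}^4\mid X]\le\kappa\,\tau(X)^4.$$

Set $K=\kappa\rho^2$. Call a predictor *admissible* if $|m|\le\rho$ and $1\le\sigma\le\rho$. Let $f_\theta$ be the predictor obtained by clipping $x^\top\beta$ to $[-\rho,\rho]$ and $|x^\top\gamma|$ to $[1,\rho]$. We call $\theta$ *unclipped* if this almost surely has no effect, in which case $R(f_\theta)=R(\theta)$. The set $\Theta$ is arbitrary and may be all of $\mathbb R^{2p}\setminus\{0\}$.

### 3.1 | Curvature of the Quasi-Loss

For an admissible $f=(m,\sigma)$, put $u_f=\{Y-m(X)\}/\sigma(X)$ and $b_f=1/\sigma(X)$. The loss is then $u_f^2/2-\log b_f$. Define
$$D(f,g)=(u_f-u_g)^2+(b_f-b_g)^2,\qquad \|f-g\|^2=\mathbb E D(f,g).$$
Midpoints are taken in the coordinates $(m/\sigma,1/\sigma)$:
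$$(m_1,\sigma_1)\oplus(m_2,\sigma_2)=\left(\frac{\sigma_2m_1+\sigma_1m_2}{\sigma_1+\sigma_2},\ \frac{2\sigma_1\sigma_2}{\sigma_1+\sigma_2}\right).$$
This operation averages both $u$ and $b$, and it preserves admissibility.

**Proposition 1 (Curvature controls fluctuations).** *Under Assumption 2, admissible predictors $f,g$ satisfy*
$$R(f\oplus g)\le\frac{R(f)+R(g)}2-\frac{\|f-g\|^2}{8}, \tag{4}$$
$$\mathbb E\{(|Y|+\rho)^2D(f,g)\}\le18K\|f-g\|^2. \tag{5}$$

### 3.2 | The Two-Stage Algorithm

Let $n\ge2$ and form two disjoint subsamples of size $N=\lfloor n/2\rfloor$. Set $\alpha=1/48$, $\eta=\alpha/(900K)$ and $\psi(z)=\max\{-1,\min(z,1)\}$. For $\zeta=\pm\alpha$, define
$$\varphi^\zeta(f,g)=\psi\left(\eta\left\{\frac{u_f^2-u_g^2}{2}+\zeta D(f,g)\right\}\right)-\eta\log\frac{b_f}{b_g}. \tag{6}$$
Let $T_l^\zeta(f,g)$ be the mean of $\varphi^\zeta(f,g)/\eta$ over subsample $l\in\{1,2\}$.

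Take $\bar p=\max(2p,n)$. If every pair in $\Theta$ is unclipped, one may instead take $\bar p=2\rho p$. For a sufficiently large absolute constant $C_2$, put
$$\bar H(s)=s\log(e\bar p/s),\qquad \operatorname{pen}(\theta)=C_2K\bar H(\|\theta\|_0)/n.$$

**ALGORITHM 2 | Prediction with a midpoint correction.**

1. Choose $\tilde\theta\in\Theta$ minimizing, to within $1/n$,
$$\Gamma_1(\theta)=\operatorname{pen}(\theta)+\sup_{\theta'\in\Theta}\{T_1^{-\alpha}(f_\theta,f_{\theta'})-3\operatorname{pen}(\theta')\}.$$
2. Keep $\tilde f=f_{\tilde\theta}$ fixed. Choose $\check\theta\in\Theta$ minimizing, to within $1/n$,
$$\Gamma_2(\theta)=\operatorname{pen}(\theta)+\sup_{\theta'\in\Theta}\{T_2^{\alpha}(\tilde f\oplus f_\theta,f_{\theta'})-3\operatorname{pen}(\theta')\}.$$
3. Output $\hat f=\tilde f\oplus f_{\check\theta}$.

The algorithm uses neither the sparsity nor the confidence level.

### 3.3 | Theoretical Guarantees

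**Theorem 2 (Exact oracle inequality for arbitrary designs).** *Under Assumption 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)\le\inf_{\theta\in\Theta}\left\{R(f_\theta)+C\kappa\rho^2\,\frac{\|\theta\|_0\log(e\bar p/\|\theta\|_0)+\log(4/\delta)}{n}\right\}.$$

The next result applies to all estimators, including those that return nonlinear functions.

**Theorem 3 (Matching lower bound).** *Let $2\le s<p$, $\kappa\ge3$, $\rho\ge3$ and $0<\delta\le1/16$. For every estimator $\hat f$, there are a law satisfying Assumption 2 and an unclipped pair $\theta$ with $\|\theta\|_0=s$ such that, with probability at least $\delta$,*
$$R(\hat f)-R(\theta)\ge c\min\left\{1,\ \kappa\rho^2\,\frac{s\log(2ep/s)+\log(1/\delta)}{n}\right\}.$$
*The law can be chosen with an intercept, $\mathbb EXX^\top=I_p$ and $\mathbb EY^2\le5$. With $\kappa$ in place of $\kappa\rho^2$, the same statement holds within model (1).*

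The proofs are in Appendices C and D.

**Remark 2.** Consider the parameter range of Theorem 3, with the rate at most one. For $p\ge n$, Theorems 2 and 3 determine the minimax excess quasi-risk at confidence $1-\delta$ up to absolute constants. For the worst case over known sets of unclipped pairs, they also do so for every $n$, provided that $\rho\le p/s$ or that $\rho$ is bounded.

**Remark 3.** The conditional second-moment bound cannot be replaced by an unconditional one. In Theorem 3, take $s=2$, $\kappa=3$, $p=\rho^2=n$ and $\delta=1/16$. The construction then has Gaussian errors, $\mathbb EY^2\le5$, and bounded, independent, standardized covariates. By Hoeffding's inequality, the restricted eigenvalue condition of order two holds with probability tending to one. Yet every estimator has excess risk at least $c$ with probability at least $1/16$ under some such law. Outside model (1), therefore, no estimator satisfies (2) with a constant depending only on bounds for $\mathbb EY^2$, $\kappa$, $\sigma_{\min}$ and the restricted eigenvalue.

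#### 3.3.1 | Connection to Robust Aggregation

The closest distribution-free result is that of Mourtada, Vaškevičius and Zhivotovskiy [8]. Under a conditional second-moment bound, they obtain an excess squared-error risk of order $\{d\log(n/d)+\log(1/\delta)\}/n$ for a $d$-dimensional linear mean. Gendre [2] proves Kullback risk bounds for the mean and variance jointly, for Gaussian observations on a fixed design.

Algorithm 2 builds on several known ideas:

- Its two stages follow Audibert's star algorithm [13] and Mendelson's midpoint procedure [14].
- The offset $\zeta D$ is related to the offset analyses in [15–17].
- Truncated min-max comparisons come from Audibert and Catoni [18].
- The coordinates $(m/\sigma,1/\sigma)$ appear in [19, 20, 4].

Our contribution is the minimax rate for joint mean and scale prediction, which to our knowledge was not known. The distance $\|f-g\|$ involves the response, so the curvature in (4) grows where the true variance is large. This yields the factor $\kappa\rho^2$, and Theorem 3 shows that no smaller factor is possible.

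## 4 | Conclusions

With four error moments, a sparse mean and scale can be learned at rate $\{s\log(ep/s)+\log(1/\delta)\}/n$ without an eigenvalue condition. Under the linear model and a small-ball condition, a sparse linear pair attains this rate. Under misspecification and an arbitrary design, a midpoint of two clipped pairs attains it, and the optimal multiplier is $\kappa\rho^2$.

These results have limits. Both algorithms search over supports and use known moment bounds, and we claim no polynomial running time. We do not prove these bounds for the $\ell_1$-penalized estimator of [1], nor that the multiplier in Theorem 1 is optimal. Outside the regimes of Remark 2, a logarithmic gap may remain between Theorems 2 and 3.

## Appendix A | Empirical Process Tools

Write $Z_i=(X_i,Y_i)$ and $S_N(\mathcal F)=\sup_{\varphi\in\mathcal F}|\sum_{i\le N}\{\varphi(Z_i)-\mathbb E\varphi\}|$. A class with envelope $F$ has *entropy order* $v\ge1$ if the following holds for all finitely supported probability measures $Q$ and all $0<a\le1$: the logarithm of its $L_2(Q)$ covering number at radius $a\|F\|_{L_2(Q)}$ is at most $Cv\log(e/a)$.

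Besides symmetrization, scalar contraction and the bounded differences inequality, we use four standard facts.

**(T1)** Call a class *$d$-algebraic* if it is indexed by a subset of $\mathbb R^d$ and, for each $(z,t)$, the statement $t<\varphi_\theta(z)$ is a fixed Boolean combination of at most $C$ polynomial inequalities in $\theta$ of degree at most $C$. Such a class has VC-subgraph dimension at most $Cd$ [21, Theorem 8.3]. Hence it has entropy order $d$ [22, Theorem 2.6.7].

**(T2)** Entropy order $v$ implies $\mathbb ES_N\le C\sqrt{Nv}\,\|F\|_{L_2}$ [22, Theorem 2.14.1]. If also $F=2$ and $\sup\mathbb E\varphi^2\le a^2\le4$, then [23, Corollary 5.1]
$$\mathbb ES_N\le C\left\{\sqrt{Na^2v\log(2e/a)}+v\log(2e/a)\right\}.$$

**(T3)** If $|\varphi|\le2$ and $N\mathbb E\varphi^2\le r$ throughout the class, then $S_N\le C(\mathbb ES_N+\sqrt{rt}+t)$ with probability at least $1-e^{-t}$. This is Talagrand's inequality [24].

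**(T4)** Suppose that $|\varphi_i(\theta)-\varphi_i(\theta')|\le\|\Lambda_i(\theta)-\Lambda_i(\theta')\|_2$ for vector-valued maps $\Lambda_i$. Then, for independent Rademacher signs [25],
$$\mathbb E\sup_\theta\sum_i\xi_i\varphi_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,l}\xi_{il}\Lambda_{il}(\theta).$$

We also use $\binom{2p}{j}\le e^{H(j)}$ and $\sum_{j=1}^{2p}e^{-H(j)}\le\sum_{j\ge1}e^{-j}<1$.

## Appendix B | Proof of Theorem 1

Write $P_I\varphi$ for the mean of $\varphi$ over a block $I$. The following lemma is a version of the argument in [10, 11].

**Lemma 1.** *Let $\mathcal F$ have envelope $F$ and entropy order $v$, and let $1<\nu\le2$. Form $k$ disjoint blocks of size $b=\lfloor n/k\rfloor$, where $v\le k\le n$. With probability at least $1-e^{-k/32}$, every $\varphi\in\mathcal F$ satisfies*
$$|P_I\varphi-\mathbb E\varphi|\le C\|F\|_{L_\nu}(k/n)^{1-1/\nu}$$
*on all but at most $k/4$ blocks.*

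*Proof.* Put $T=\|F\|_{L_\nu}b^{1/\nu}$, $a=T/b$ and $\varphi'=\varphi1\{F\le T\}$. Then
$$\mathbb EF^21\{F\le T\}\le ba^2,\qquad \mathbb EF1\{F>T\}\le a.$$
In particular, $\mathbb E|P_I\varphi'-\mathbb E\varphi'|\le a$. Symmetrization and contraction over the blocks give
$$\mathbb E\sup_\varphi\sum_I|P_I\varphi-\mathbb E\varphi|\le3ka+C\,\mathbb E\sup_\varphi\Big|\sum_I\xi_I(P_I\varphi'-\mathbb E\varphi')\Big|.$$
Condition on the signs, and apply (T2) separately to the blocks of each sign. The last expectation is at most $Cb^{-1}\sqrt{kbv}\,\sqrt b\,a\le Cka$.

Hence, for a large absolute constant $C'$, the variable
$$U=\sup_\varphi\sum_I\min\{1,|P_I\varphi-\mathbb E\varphi|/(C'a)\}$$
has mean at most $k/8$. Changing one block changes $U$ by at most one, so $\mathbb P(U>k/4)\le e^{-k/32}$. For each $\varphi$, $U$ bounds the number of blocks with deviation above $C'a$. Since $b\ge n/(2k)$, the lemma follows. ∎

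*Proof of Theorem 1.* Absorb the sign of $X^\top\gamma^*$ into $\varepsilon$, so that $Y=m^*+\sigma^*\varepsilon$ with $\sigma^*=|X^\top\gamma^*|$.

**Step 1: The true pair is accepted.** For $\theta$ with predictions $(m,\sigma)$,
$$W(\theta^*,\theta)=2\operatorname{sgn}(m-m^*)\sigma^*\varepsilon+\operatorname{sgn}(\sigma-\sigma^*)\frac{\sigma^{*2}(\varepsilon^2-1)+\sigma^*\varepsilon(m^*-m)}{\sigma+\sigma^*+|m-m^*|}.$$
This variable has mean zero and envelope $F=\sigma^*(3|\varepsilon|+\varepsilon^2+1)$, with $\|F\|_{L_{q/2}}\le5\sqrt{\kappa V}$.

On a fixed support of size $j$, the class is $j$-algebraic. Taking the union over supports, the class indexed by $\|\theta\|_0\le j$ has entropy order $H(j)$. Apply Lemma 1 with $\nu=q/2$ for each $j$ with $k_j\le n$. It shows that $\theta^*$ is accepted, except on an event of probability at most $\sum_je^{-k_j/32}\le\delta/2$. When $\theta^*$ is accepted, $\hat\theta$ is accepted and $\|\hat\theta\|_0\le s$.

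**Step 2: Discrepancies are visible on most blocks.** For $\theta\in\Theta$ with $\|\theta\|_0\le s$ and $\mathbb E\Delta_\theta>0$, let $\varphi_\theta=\min(\Delta_\theta/\mathbb E\Delta_\theta,L^2)$. Condition (iv) and the inequality $(z-L^2)_+\le z^2/(4L^2)$ give $\mathbb E\varphi_\theta\ge3/4$.

Treating $1/\mathbb E\Delta_\theta$ as one more parameter, (T1) shows that this class has entropy order $H(s)$. Apply Lemma 1 with $\nu=2$, $F=L^2$ and $k=k_s$. By the sample size condition, the deviation bound is at most $1/4$. Thus, with probability at least $1-\delta/2$, every such $\theta$ satisfies $P_I\Delta_\theta\ge\mathbb E\Delta_\theta/2$ on all but at most $k_s/4$ blocks. The same is trivially true if $\mathbb E\Delta_\theta=0$.

**Step 3: Accepted pairs are close.** From (3),
$$W(\theta,\theta^*)+W(\theta^*,\theta)=2|m-m^*|+\frac{|\sigma-\sigma^*|(\sigma+\sigma^*)}{\sigma+\sigma^*+|m-m^*|}\ge\Delta_\theta,$$
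because the fraction is at least $|\sigma-\sigma^*|-|m-m^*|$.

Work on the events of Steps 1 and 2. The two acceptance conditions at $j=s$, together with Step 2 applied to $\hat\theta$, exclude at most $3k_s/4$ blocks. Any remaining block gives
$$\mathbb E\Delta_{\hat\theta}\le4\lambda(k_s/n)^{1-2/q}, \tag{7}$$
where the expectation is over a new $X$.

**Step 4: Conversion to quasi-risk.** Put $z=\sigma^*/\sigma$. Since $z-1-\log z\le(z-1)^2/z$,
$$R(\theta)-R(\theta^*)=\mathbb E\left[\frac{(m-m^*)^2}{2\sigma^2}+\frac{(z-1)^2}{2}+z-1-\log z\right]\le\frac{3\,\mathbb E\Delta_\theta^2}{2\sigma_{\min}^2}.$$
Condition (iv) and (7) complete the proof. ∎

## Appendix C | Proofs of Proposition 1 and Theorem 2

Put $w=|Y|+\rho$. Write $Y=\mu+\tau\varepsilon$, where $\varepsilon$ has conditional mean zero, variance one and fourth moment at most $\kappa$. Where $\tau=0$, take $\varepsilon$ to be an independent sign. Since $|\mu|,\tau\le\rho$,
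$$\mathbb E(w^2\mid X)\le4\rho^2,\qquad \mathbb E(w^4\mid X)\le81\kappa\rho^4. \tag{8}$$

*Proof of Proposition 1.* The function $(u,b)\mapsto u^2/2-\log b$ has Hessian at least the identity on $\mathbb R\times(0,1]$. This gives (4).

Given $X$, we have $u_f-u_g=a_0+a_1\varepsilon$ for constants $a_0,a_1$. Its conditional fourth moment is at most $(|a_0|+\kappa^{1/4}|a_1|)^4\le4\kappa(a_0^2+a_1^2)^2$. By the Cauchy–Schwarz inequality and (8),
$$\mathbb E\{w^2(u_f-u_g)^2\mid X\}\le18\kappa\rho^2\,\mathbb E\{(u_f-u_g)^2\mid X\}.$$
The difference $b_f-b_g$ depends only on $X$, so the first bound in (8) handles the other term of $D$. ∎

**Lemma 2.** *Fix admissible predictors $g$ and $g_0$, a value $\zeta=\pm\alpha$, and a subsample $l$. Let either $h_\theta=f_\theta$ for all $\theta$, or $h_\theta=g_0\oplus f_\theta$ for all $\theta$. For $t>0$, with probability at least $1-e^{-t}$, every $\theta\in\Theta$ satisfies*
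$$\left|T_l^\zeta(h_\theta,g)-R(h_\theta)+R(g)-\zeta\|h_\theta-g\|^2\right|\le\alpha\|h_\theta-g\|^2+\operatorname{pen}(\theta)+\frac{C_2Kt}{n}.$$

*Proof.* Write $\varphi_\theta=\varphi^\zeta(h_\theta,g)$, $D=D(h_\theta,g)$ and $v(\theta)=450\eta^2K\|h_\theta-g\|^2$.

**Step 1: Bias and variance.** Admissibility gives $|u|\le w$ and $\sqrt D\le3w$. The expression in braces in (6) is therefore at most $4w\sqrt D$ in absolute value. The logarithm in (6) is at most $\rho|b_{h_\theta}-b_g|\le w\sqrt D$ in absolute value. Using (5), $|\psi(z)-z|\le z^2$ and $\eta\log\rho\le1$, we obtain
$$|\varphi_\theta|\le2,\qquad \mathbb E\varphi_\theta^2\le v(\theta),\qquad \left|\mathbb E\varphi_\theta-\eta\{R(h_\theta)-R(g)+\zeta\|h_\theta-g\|^2\}\right|\le v(\theta). \tag{9}$$

We next partition $\{\theta\in\Theta:\|\theta\|_0=d\}$ into at most $e^{C\bar H(d)}$ cells $\mathcal C$ such that
$$\mathbb ES_N\big(\{\varphi_\theta:\theta\in\mathcal C,\ Nv(\theta)\le r\}\big)\le C\sqrt{r\bar H(d)}\qquad\text{for all }r\ge\bar H(d). \tag{10}$$

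**Step 2: Proof of (10) when $\bar p=\max(2p,n)$.** Take one cell for each support. The clipped mean and scale are piecewise affine in $\theta$, with a bounded number of pieces. Hence $u_{h_\theta}$ and $b_{h_\theta}$ are piecewise rational of bounded degree, and the first term in (6) forms a $d$-algebraic class. So does the second, because
$$t<-\eta\log(b_{h_\theta}/b_g)\iff b_{h_\theta}<e^{-t/\eta}b_g.$$
Both terms are bounded by one, so their sum has entropy order $d$ with envelope $2$. Now use (T2) with $a^2=\min(r/N,4)$. Since $r\ge d$, we have $d\log(2e/a)\le C\bar H(d)$, and (10) follows.

**Step 3: Proof of (10) when $\bar p=2\rho p$ and all pairs are unclipped.** The pairs with a given support lie in a ball of radius $2\rho$ for the seminorm
$$\sup_{x\in\operatorname{supp}X}(|x^\top\beta|+|x^\top\gamma|),$$
which is finite on their span. By the volume bound, they can be split into at most $(17\rho^2)^d$ cells of diameter at most $1/(2\rho)$. The total number of cells is at most $e^{C\bar H(d)}$. Since $|x^\top\gamma|\ge1$ on the support of $X$, the sign of $x^\top\gamma$ is common to all pairs in a cell.

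Fix $\theta_0$ in the index set of (10). Let $m_0,\sigma_0,u_0,b_0$ refer to $f_{\theta_0}$, and let $m,\sigma,u,b$ refer to $f_\theta$. Define
$$A_\theta=\frac{m-m_0+u_0(\sigma-\sigma_0)}{\sigma_0},\qquad B_\theta=\frac{\sigma-\sigma_0}{\sigma_0^2},\qquad \chi_\theta=\frac{\sigma_0}{\sigma}\in[1/2,2].$$
Within the cell, $A_\theta$ and $B_\theta$ are linear in $\theta-\theta_0$, and
$$u-u_0=-A_\theta\chi_\theta,\qquad b-b_0=-B_\theta\chi_\theta.$$
In particular, $A_\theta^2+B_\theta^2\le4D(f_\theta,f_{\theta_0})$. We also have
$$|\chi_\theta-\chi_{\theta'}|\le4\sigma_0|B_\theta-B_{\theta'}|,\qquad \sigma_0|A_\theta|\le w/\rho,\qquad \sigma_0|B_\theta|\le1/2.$$
Since $w\ge\rho$, the increments of $u$ and $b$ between $\theta$ and $\theta'$ are each at most
$$2|A_\theta-A_{\theta'}|+4(w/\rho)|B_\theta-B_{\theta'}|.$$
Taking midpoints with $g_0$ halves these increments. On $[-w,w]\times[1/\rho,1]$, the function (6) is $C\eta w$-Lipschitz in $(u_f,b_f)$. Therefore
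$$|\varphi_\theta-\varphi_{\theta'}|\le C\|\Lambda_\theta-\Lambda_{\theta'}\|_2,\qquad \Lambda_\theta=\eta\,(wA_\theta,\ w^2B_\theta/\rho).$$

On the index set of (10), the triangle inequality gives $N\eta^2K\|f_\theta-f_{\theta_0}\|^2\le r$. Since $B_\theta$ depends only on $X$, (5) and (8) yield
$$\mathbb E\|\Lambda_\theta\|_2^2\le C\eta^2K\|f_\theta-f_{\theta_0}\|^2\le Cr/N.$$
The functions $\Lambda_\theta$ span a space of dimension at most $d$. Expanding in an $L_2$-orthonormal basis of this space and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_\theta\sum_{i\le N}\sum_{j\le2}\xi_{ij}\Lambda_{\theta,j}(Z_i)\le\sqrt{Cr/N}\,\sqrt{Nd}.$$
Apply symmetrization and (T4) to $\pm(\varphi_\theta-\varphi_{\theta_0})$. The single function $\varphi_{\theta_0}$ contributes at most $\sqrt r$. The left side of (10) is thus at most $C\sqrt{rd}$, which proves (10).

**Step 4: Peeling.** Fix a cell and $t'>0$. Put $r_j=2^jC'\{\bar H(d)+t'\}$ for $j\ge0$, with $C'$ a large absolute constant. By (T3) and (10), the supremum in (10) at level $r_j$ is at most $r_j/2$, except with probability $e^{-t'-j-1}$. Sum over $j$, and for each $\theta$ use the first $j$ with $Nv(\theta)\le r_j$. With probability at least $1-e^{-t'}$,
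$$\Big|\sum_{i\le N}\{\varphi_\theta(Z_i)-\mathbb E\varphi_\theta\}\Big|\le Nv(\theta)+r_0\qquad\text{throughout the cell}.$$

Take $t'=t+C\bar H(d)$, with $C$ large enough for a union bound over all cells and all $d$. Add the bias in (9) and normalize. The total error is at most
$$\frac{2v(\theta)}{\eta}+\frac{C\{\bar H(\|\theta\|_0)+t\}}{\eta N}.$$
Since $2v(\theta)/\eta=\alpha\|h_\theta-g\|^2$ and $N\ge n/3$, the lemma follows. ∎

*Proof of Theorem 2.* Put
$$e_\delta=C_2K\log(4/\delta)/n\ge1/n,\qquad J(\theta)=R(f_\theta)+2\operatorname{pen}(\theta),\qquad d(\theta)=\|f_\theta-\tilde f\|^2.$$
We apply Lemma 2 four times with $t=\log(4/\delta)$. The last two applications are conditional on the first subsample. We also use the identity $T_l^\zeta(f,g)=-T_l^{-\zeta}(g,f)$.

**First stage.** Fix a deterministic $\theta_1$ with $J(\theta_1)\le\inf J+e_\delta$. Lemma 2, with $g=f_{\theta_1}$ and $\zeta=\alpha$, gives
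$$\Gamma_1(\theta_1)\le\operatorname{pen}(\theta_1)+R(f_{\theta_1})-\inf J+e_\delta\le-\operatorname{pen}(\theta_1)+2e_\delta.$$
The same lemma with $\zeta=-\alpha$, and the choice $\theta'=\theta_1$ in the supremum, gives
$$\Gamma_1(\tilde\theta)\ge R(\tilde f)-R(f_{\theta_1})-2\alpha d(\theta_1)-3\operatorname{pen}(\theta_1)-e_\delta.$$
Since $\Gamma_1(\tilde\theta)\le\Gamma_1(\theta_1)+e_\delta$,
$$R(\tilde f)\le J(\theta_1)+2\alpha d(\theta_1)+4e_\delta. \tag{11}$$

**A good midpoint exists.** Condition on the first subsample. The function $d$ is bounded and $J\ge0$, so we may choose $\theta_2$ minimizing $J-4\alpha d$ to within $e_\delta$. Comparing it with $\theta_1$, and using $J(\theta_1)\le J(\theta_2)+e_\delta$, gives $4\alpha d(\theta_1)\le4\alpha d(\theta_2)+2e_\delta$. Hence (11) implies
$$R(\tilde f)\le J(\theta_2)+2\alpha d(\theta_2)+6e_\delta. \tag{12}$$

Let $g=\tilde f\oplus f_{\theta_2}$. By (4) and (12),
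$$\operatorname{pen}(\theta_2)+R(g)\le J(\theta_2)+(\alpha-\tfrac18)d(\theta_2)+3e_\delta.$$
For every $\theta'$, the triangle inequality gives $\|g-f_{\theta'}\|^2\le d(\theta_2)/2+2d(\theta')$. Lemma 2, with this $g$, $h_\theta=f_\theta$ and $\zeta=-\alpha$, therefore yields
$$\begin{aligned}
\Gamma_2(\theta_2)&\le\operatorname{pen}(\theta_2)+R(g)+\sup_{\theta'}\{2\alpha\|g-f_{\theta'}\|^2-J(\theta')\}+e_\delta\\
&\le\operatorname{pen}(\theta_2)+R(g)+\alpha d(\theta_2)-\inf(J-4\alpha d)+e_\delta\\
&\le(6\alpha-\tfrac18)d(\theta_2)+5e_\delta=5e_\delta.
\end{aligned}$$
Consequently $\Gamma_2(\check\theta)\le6e_\delta$.

**Second stage.** Fix a deterministic $\theta_3$ minimizing $R(f_\theta)+3\operatorname{pen}(\theta)$ to within $e_\delta$. Lemma 2, with $g=f_{\theta_3}$, $h_\theta=\tilde f\oplus f_\theta$ and $\zeta=\alpha$, gives
$$\Gamma_2(\check\theta)\ge R(\hat f)-R(f_{\theta_3})-3\operatorname{pen}(\theta_3)-e_\delta.$$
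Thus $R(\hat f)\le\inf_\theta\{R(f_\theta)+3\operatorname{pen}(\theta)\}+8e_\delta$ with probability at least $1-\delta$. ∎

## Appendix D | Proof of Theorem 3

We first prove the bound for auxiliary laws in which a rare latent event inflates the scale. We then make that event a deterministic but unknown function of $X$, which brings the conditional kurtosis down to $\kappa$.

**Step 1: Design and candidate scales.** Put $k=s-1$ and $M=\lfloor(p-2)/k\rfloor\ge1$. Take three independent variables:

- $G$, uniform on $\{1,\dots,k\}$;
- $\xi$, uniform on $\{-1,1\}^M$;
- $U$, uniform on $N_0$ equally spaced points, with mean zero and variance one.

Let $X=(1,\sqrt k\,e_G\otimes\xi,U)$, where $e_G$ is a standard basis vector, and pad $X$ to length $p$ with independent signs. Then $\mathbb EXX^\top=I_p$, and each atom of $X$ has mass at most $1/N_0$.

Consider words of length $k$ over the $2M$ signed coordinates of $\xi$. A Hamming ball of radius $k/8$ contains at most $2^{0.55k}(2M)^{k/8}\le(2M)^{3k/4}$ words. A greedy choice therefore gives a set $\mathcal V$ of at least two words, with pairwise distances above $k/8$ and
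$$\log|\mathcal V|\ge\tfrac k4\log(2M)\ge cH(s).$$

Let $0<h\le1/2$. For $j\in\mathcal V$, let $\sigma_j(X)$ equal $2$ plus $h$ times the signed coordinate of $\xi$ selected by the $G$th letter of $j$. Then $\sigma_j=X^\top\gamma_j\in[3/2,5/2]$ with $\|\gamma_j\|_0=s$. Put $\theta_j=(0,\gamma_j)$. For $j\ne j'$ we have $\mathbb E(\sigma_j-\sigma_{j'})^2\ge h^2/4$, and hence
$$\mathbb E(1/\sigma_j-1/\sigma_{j'})^2\ge ch^2. \tag{13}$$

**Step 2: Auxiliary laws.** Independently of all other variables, let $\varepsilon$ equal zero with probability $1-3/\kappa$ and be $\mathcal N(0,\kappa/3)$ otherwise. Then $\mathbb E\varepsilon^2=1$ and $\mathbb E\varepsilon^4=\kappa$. Put
$$\pi_j(x)=\frac{\sigma_j(x)^2-1}{\rho^2-1}\in\left[\frac1{\rho^2},\frac23\right].$$
Under $P_j$, let $Y=\tau\varepsilon$, where given $X$ the variable $\tau$ equals $\rho$ with probability $\pi_j(X)$ and equals one otherwise. Thus $\mathbb E_j(Y^2\mid X)=\sigma_j(X)^2$.

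The event $Y=0$ has the same conditional probability under every $P_j$. Data processing on its complement gives
$$\operatorname{KL}(P_j,P_{j'})\le\frac3\kappa\,\mathbb E\frac{(\pi_j-\pi_{j'})^2}{\pi_{j'}(1-\pi_{j'})}\le\frac{Ch^2}{K}.$$
Let $\mathcal L=\max\{\log|\mathcal V|,\log(1/\delta)\}$ and $h^2=c\min(1,K\mathcal L/n)$, with $c$ small. The divergences between the $n$-fold product laws are then at most $\mathcal L/4$.

Every rule for identifying $j$ errs with probability at least $2\delta$ for some $j$. Indeed, if $|\mathcal V|\ge1/\delta\ge16$, Fano's inequality gives an error of at least $1-(\mathcal L/4+\log2)/\log|\mathcal V|\ge1/2$. Otherwise, the two-point bound $e^{-\operatorname{KL}}/4$ gives an error of at least $\delta^{1/4}/4\ge2\delta$. Both inequalities are in [26, Chapter 2].

**Step 3: From testing to quasi-risk.** Every law in this proof has conditional mean zero and conditional standard deviation in $[1,\rho]$. Replacing $\hat m$ by zero, and then clipping $\hat\sigma$ to $[1,\rho]$, cannot increase the risk. We may thus assume that $\hat f$ has this form.

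Let $R_j$ be the risk under $P_j$. With $z=\sigma_j/\hat\sigma$,
$$R_j(\hat f)-R_j(\theta_j)=\mathbb E\left[\frac{z^2-1}{2}-\log z\right]\ge\frac12\mathbb E(z-1)^2\ge\mathbb E(1/\hat\sigma-1/\sigma_j)^2.$$
Apply Step 2 to the rule that selects the $1/\sigma_j$ nearest to $1/\hat\sigma$ in $L_2$. By (13), there are a word $j$ and an absolute $c_1>0$ such that
$$P_j^{\otimes n}\{R_j(\hat f)-R_j(\theta_j)\ge c_1h^2\}\ge2\delta. \tag{14}$$

**Step 4: Restoring the kurtosis bound.** Fix this $j$. Independently at each atom $x$, draw $\tau(x)=\rho$ with probability $\pi_j(x)$, and set $\tau(x)=1$ otherwise. For each realization of the function $\tau$, let $Q_\tau$ be the law with $Y=\tau(X)\varepsilon$, and let $R_\tau$ be its risk. Every $Q_\tau$ satisfies Assumption 2.

Draw $\tau$, and then draw the sample from $Q_\tau$. Given distinct $X_1,\dots,X_n$, the responses have the same law as under $P_j$. The marginal law of the sample is therefore within $n^2/N_0$ of $P_j^{\otimes n}$ in total variation.

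The difference between $R_\tau(\hat f)-R_\tau(\theta_j)$ and $R_j(\hat f)-R_j(\theta_j)$ is
$$\frac12\sum_x\mathbb P(X=x)\{\tau(x)^2-\sigma_j(x)^2\}\{\hat\sigma(x)^{-2}-\sigma_j(x)^{-2}\}.$$
The sampled atoms contribute at most $n\rho^2/N_0$ in absolute value. Given the sample, the remaining terms are independent and centered, with total variance at most $\rho^4/N_0$. Likewise, $\mathbb E_{Q_\tau}Y^2$ has mean $4+h^2\le17/4$ and variance at most $\rho^4/N_0$.

These bounds do not depend on $j$ or on the estimator. Choose $N_0$ at the outset, sufficiently large in terms of $n,\rho,h$ and $\delta$. Chebyshev's inequality and (14) then show that, with joint probability at least $\delta$,
$$\mathbb E_{Q_\tau}Y^2\le5\qquad\text{and}\qquad R_\tau(\hat f)-R_\tau(\theta_j)\ge c_1h^2/2.$$
Some fixed $\tau$ gives this event conditional probability at least $\delta$. Since $\mathcal L\ge c\{H(s)+\log(1/\delta)\}$, the main assertion follows.

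For the assertion within model (1), take $Y=\sigma_j(X)\varepsilon$. The one-observation divergence is $3/\kappa$ times the average divergence between $\mathcal N(0,\sigma_j^2)$ and $\mathcal N(0,\sigma_{j'}^2)$, so it is at most $Ch^2/\kappa$. The testing argument and Step 3 apply with $\kappa$ in place of $K$, and Step 4 is not needed. ∎
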